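# A SHORT PROOF OF FRANK-WOLFE TYPE THEOREMS FOR POLYNOMIAL VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Huang and Hu proved that a polynomial vector optimization problem whose objectives and constraints together form a convenient map, non-degenerate at infinity, has a Pareto efficient solution if and only if its objective is weakly section-bounded from below. We give a short, self-contained proof of this theorem. It rests on one orthogonal projection in logarithmic coordinates and one first-order perturbation, and uses no optimality conditions and no semi-algebraic geometry. We also prove their companion theorem on weakly Pareto efficient solutions of convex polynomial problems, by a classical recession argument.

**Key words:** *polynomial vector optimization, Pareto efficient solution, Newton polyhedron at infinity, non-degeneracy, weak section-boundedness from below, Frank-Wolfe type theorems*

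**Mathematics Subject Classification:** *90C29, 90C23*

## 1 Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the standard inner product and norm of $\mathbf R^n$, and we read inequalities between vectors componentwise. Given real polynomials $f_1,\dots,f_s,g_1,\dots,g_p$ on $\mathbf R^n$, we study the problem

$$\mathrm{PVOP}(K,f):\qquad \mathbf R^s_+-\mathrm{Min}_{x\in K}\,f(x),$$

with objective $f=(f_1,\dots,f_s)$ and feasible set

$$K=\{x\in\mathbf R^n: g_1(x)\le0,\dots,g_p(x)\le0\},$$

which is assumed to be nonempty.

A point $x^*\in K$ is *Pareto efficient* if every $x\in K$ with $f(x)\le f(x^*)$ satisfies $f(x)=f(x^*)$. It is *weakly Pareto efficient* if no $x\in K$ has $f_i(x)<f_i(x^*)$ for all $i$. These points form the sets $SOL^s(K,f)\subseteq SOL^w(K,f)$, respectively.

In 1956, Frank and Wolfe [4] showed that a quadratic function which is bounded from below on a nonempty polyhedron has a minimizer there. Luo and Zhang [13] treated certain quadratic constraints in 1999, and Belousov and Klatte [2] treated convex polynomial programs in 2002. In 2014, Dinh, Hà and Pham [3] replaced convexity by convenience and non-degeneracy at infinity; see also [6]. In 2019, Pham [16] weakened these assumptions by combining the Fritz John conditions with the curve selection lemma.

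For vector problems, existence theorems based on bounded sections were obtained by Kim et al. [9] and Lee et al. [11]. In 2023, Liu, Huang and Hu [12] introduced weak section-boundedness from below. Their main result [12, Theorem 3.10] says that this condition is equivalent to $SOL^s(K,f)\ne\emptyset$ when $(f_1,\dots,f_s,g_1,\dots,g_p)$ is convenient and non-degenerate at infinity. Their proof reduces the problem to a coercivity statement from the proof of [3, Theorem 1.1], where the main difficulty lies. Recently, Jiao, Lee and Pham [7] studied convenient objectives on closed semi-algebraic sets under a related non-degeneracy condition. Their key coercivity theorem is proved with limiting subdifferentials and the curve selection lemma at infinity.

The purpose of this paper is to prove the main result of [12] directly, under the same hypotheses. The arguments of [7, 16] construct a curve of approximate critical points, together with multipliers, and expand it at infinity. We start instead from an arbitrary unbounded sequence in a sublevel set. A projection of its logarithms gives a point at which certain face polynomials are all nonpositive. Non-degeneracy lets us move this point so that they all become negative. Undoing the scaling then sends every objective and every constraint to $-\infty$, which weak section-boundedness forbids. The theorem is that of [12], and our contribution is the proof. The origins of its ingredients are recorded in Remark 3.8.

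Section 2 contains the definitions and a reformulation of weak section-boundedness from below. Section 3.1 covers the convex case for completeness. Section 3.2, which does not depend on Section 3.1, proves the main theorem.

## 2 Preliminaries

This section fixes the terminology and collects the elementary facts that we need.

### 2.1 Weak section-boundedness from below

For $\bar x\in K$, put $K_{\bar x}=\{x\in K:f(x)\le f(\bar x)\}$.

**Definition 2.1** ([12, Definition 2.3])**.** We call $f$ *weakly section-bounded from below* on $K$ if, for some $\bar x\in K$ and $\bar a\in\mathbf R^s$, no point $x\in K_{\bar x}$ satisfies $f_i(x)<\bar a_i$ for all $i$.

**Proposition 2.2.** *The map $f$ is weakly section-bounded from below on $K$ if and only if $\max_i f_i$ is bounded from below on $K$.*

*Proof.* Let $\bar x$ and $\bar a$ be as in Definition 2.1, and let $\tau$ be the least of the numbers $f_i(\bar x)$ and $\bar a_i$, $1\le i\le s$. A point $x\in K$ with $\max_i f_i(x)<\tau$ would lie in $K_{\bar x}$ and violate the definition. Conversely, if $\max_i f_i\ge\tau$ on $K$, take any $\bar x\in K$ and $\bar a=(\tau,\dots,\tau)$. □

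**Remark 2.3.** If $x^*\in SOL^w(K,f)$, then Definition 2.1 holds with $\bar x=x^*$ and $\bar a=f(x^*)$. So the condition is necessary for either solution set to be nonempty.

### 2.2 Newton polyhedra at infinity, convenience and non-degeneracy

These notions go back to Kouchnirenko [10] and Khovanskii [8]. We use them in the form given in [3, 12].

Let $h(x)=\sum_\alpha h_\alpha x^\alpha$ be a polynomial with support $\operatorname{supp}(h)=\{\alpha:h_\alpha\ne0\}$. Its *Newton polyhedron at infinity* $\mathcal N(h)$ is the convex hull of $\operatorname{supp}(h)\cup\{0\}$. For a face $\Delta$ of $\mathcal N(h)$, put $h_\Delta(x)=\sum_{\alpha\in\Delta}h_\alpha x^\alpha$. For $q\in\mathbf R^n$, let $d(q,h)$ be the maximum of $\langle\cdot,q\rangle$ on $\mathcal N(h)$, and let $\Delta(q,h)$ be the face on which it is attained.

We call $h$ *convenient* if $\mathcal N(h)$ has a nonzero point on every coordinate axis. As the exponents are nonnegative integers, $\operatorname{supp}(h)$ then contains a positive integer multiple of each standard unit vector. Hence $\mathcal N(h)$ contains the unit vectors themselves, and

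$$d(q,h)\ge\max_j q_j\qquad\text{for all }q\in\mathbf R^n.\tag{2.1}$$

A polynomial map $T=(T_1,\dots,T_m)$ is *convenient* if each $T_i$ is. Let $\mathcal N(T)=\mathcal N(T_1)+\dots+\mathcal N(T_m)$, and let $\mathcal N_\infty(T)$ consist of the faces of $\mathcal N(T)$ that miss the origin. A linear form is maximal at a sum of points of the $\mathcal N(T_i)$ exactly when it is maximal at each summand. So the face of $\mathcal N(T)$ on which $\langle\cdot,q\rangle$ is maximal is

$$\Delta=\Delta_1+\dots+\Delta_m,\qquad \Delta_i=\Delta(q,T_i).\tag{2.2}$$

This is the usual unique decomposition of $\Delta$ into faces of the summands. If all $d(q,T_i)$ are positive, then $\Delta\in\mathcal N_\infty(T)$.

**Definition 2.4** ([3, Definition 2.3], [12, Definition 2.10])**.** The map $T$ is *non-degenerate at infinity* if, for all $\Delta\in\mathcal N_\infty(T)$ and $x\in(\mathbf R\setminus\{0\})^n$, the $m\times(n+m)$ matrix

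$$H_\Delta(x)=\begin{pmatrix}x_1\frac{\partial P_1}{\partial x_1}(x)&\cdots&x_n\frac{\partial P_1}{\partial x_n}(x)&P_1(x)&\cdots&0\\ \vdots&&\vdots&\vdots&\ddots&\vdots\\ x_1\frac{\partial P_m}{\partial x_1}(x)&\cdots&x_n\frac{\partial P_m}{\partial x_n}(x)&0&\cdots&P_m(x)\end{pmatrix}$$

has rank $m$. Here $P_i=(T_i)_{\Delta_i}$, with $\Delta_i$ as in (2.2).

Finally, for $y,q\in\mathbf R^n$ we write $ye^q=(y_1e^{q_1},\dots,y_ne^{q_n})$, so that $(ye^q)^\alpha=y^\alpha e^{\langle\alpha,q\rangle}$.

## 3 Existence Results

We now prove the two existence theorems of [12].

### 3.1 The convex case

The following lemma is a form of the theorem of Belousov and Klatte [2]. Its proof is the classical recession argument (cf. [2, 13]), and we claim no novelty for it.

**Lemma 3.1.** *Let $T_1,\dots,T_m$ be convex polynomials on $\mathbf R^n$. If $C_k=\{x:T_i(x)\le 1/k\text{ for all }i\}$ is nonempty for every integer $k\ge1$, then some $x$ satisfies $T_i(x)\le0$ for all $i$.*

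*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $x^k$ be a point of least norm in $C_k$. Any cluster point of $\{x^k\}$ is a solution, so we may assume that $\|x^k\|\to\infty$ and, along a subsequence, $x^k/\|x^k\|\to w$.

Fix $x$ and $t\ge0$, and put $\theta_k=t/\|x^k\|$. For large $k$, convexity gives

$$T_i\big((1-\theta_k)x+\theta_kx^k\big)\le(1-\theta_k)T_i(x)+\theta_k,$$

whence $T_i(x+tw)\le T_i(x)$. A convex polynomial in $t$ of degree at least two tends to $+\infty$ as $t\to+\infty$. Therefore

$$T_i(x+tw)=T_i(x)-t\rho_i(x)\quad(t\in\mathbf R),\qquad\text{with }\rho_i(x)\ge0.$$

The inequality $2T_i(y+tw)\le T_i(x+2tw)+T_i(2y-x)$ holds for all real $t$, which forces $\rho_i(y)=\rho_i(x)$. So each $\rho_i$ is a constant.

If all $\rho_i$ vanished, then $x^k-\langle x^k,w\rangle w$ would be a point of $C_k$ of smaller norm than $x^k$ for large $k$. Hence $I=\{i:\rho_i=0\}$ has fewer than $m$ elements. By induction, some $x$ satisfies $T_i(x)\le0$ for all $i\in I$. Then $x+tw$ satisfies all $m$ inequalities for large $t$. □

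**Theorem 3.2** ([12, Theorem 3.2])**.** *Let all the polynomials $f_i$ and $g_l$ be convex. Then $SOL^w(K,f)\ne\emptyset$ if and only if $f$ is weakly section-bounded from below on $K$.*

*Proof.* "$\Rightarrow$": See Remark 2.3.

"$\Leftarrow$": By Proposition 2.2, $\tau=\inf_K\max_i f_i$ is finite. Lemma 3.1, applied to the polynomials $f_i-\tau$ and $g_l$, gives $x^*\in K$ with $\max_i f_i(x^*)\le\tau$. A point $x\in K$ with $f_i(x)<f_i(x^*)$ for all $i$ would have $\max_i f_i(x)<\tau$, which is impossible. □

### 3.2 The non-convex case

We need two short lemmas. The first separates a sequence into a convergent factor and a scaling.

**Lemma 3.3.** *Let $D\subset\mathbf R^n$ be finite and let $\{x^k\}\subset(\mathbf R\setminus\{0\})^n$. After passing to a subsequence, we can write $x^k=a^ke^{q^k}$ so that*

(i) *$a^k$ converges to a point $a\in(\mathbf R\setminus\{0\})^n$;*

(ii) *for each $\delta\in D$, either $\langle\delta,q^k\rangle=0$ for all $k$, or $|\langle\delta,q^k\rangle|\to\infty$.*

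*Proof.* Pass to a subsequence along which $x^k=\sigma e^{u^k}$ for a fixed $\sigma\in\{-1,1\}^n$, and $\langle\delta,u^k\rangle$ has a limit in $[-\infty,+\infty]$ for each $\delta\in D$. Consider the linear subspace

$$L=\{\delta\in\mathbf R^n:\langle\delta,u^k\rangle\text{ has a finite limit}\},$$

and write $u^k=v^k+q^k$ with $v^k\in L$ and $q^k\in L^\perp$. The coordinates of $v^k$ in an orthonormal basis of $L$ converge, by the definition of $L$. So $v^k$ converges, and $a^k=\sigma e^{v^k}$ satisfies (i).

If $\delta\in D\cap L$, then $\langle\delta,q^k\rangle=0$. If $\delta\in D\setminus L$, then $\langle\delta,q^k\rangle=\langle\delta,u^k\rangle-\langle\delta,v^k\rangle\to\pm\infty$. □

The second lemma is the only place where the rank condition is used.

**Lemma 3.4.** *In the notation of Definition 2.4, suppose that $H_\Delta(a)$ has rank $m$ and that $P_i(a)\le0$ for all $i$. Then there is $b\in\mathbf R^n$ with $P_i(b)<0$ for all $i$.*

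*Proof.* Choose $(w,\mu)\in\mathbf R^n\times\mathbf R^m$ that $H_\Delta(a)$ maps to $(-1,\dots,-1)$. The functions $\varphi_i(t)=e^{t\mu_i}P_i(ae^{tw})$ satisfy $\varphi_i(0)\le0$ and

$$\varphi_i'(0)=\sum_{j=1}^n w_ja_j\frac{\partial P_i}{\partial x_j}(a)+\mu_iP_i(a)=-1.$$

Hence they are all negative at some small $t>0$. Take $b=ae^{tw}$. □

**Proposition 3.5.** *Let $T:\mathbf R^n\to\mathbf R^m$ be a polynomial map that is convenient and non-degenerate at infinity. If $\{x:T(x)\le c\}$ is unbounded for some $c\in\mathbf R^m$, then there is a sequence $\{z^k\}$ with $T_i(z^k)\to-\infty$ for every $i$.*

*Proof.* By continuity, we can move the points of an unbounded sequence in this set slightly off the coordinate hyperplanes. This gives $x^k\in(\mathbf R\setminus\{0\})^n$ with $\|x^k\|\to\infty$ and $T_i(x^k)\le c_i+1$ for all $i$. Let $A$ be the union of $\{0\}$ and the supports of the $T_i$. Apply Lemma 3.3 with $D=A-A$ to write $x^k=a^ke^{q^k}$, where $a^k\to a\in(\mathbf R\setminus\{0\})^n$.

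Since $\{a^k\}$ is bounded, $\max_j q^k_j\to+\infty$. So (2.1) gives

$$d_i^k:=d(q^k,T_i)\to+\infty\qquad\text{for every }i.\tag{3.1}$$

A polytope has finitely many faces. Passing to a subsequence, we may therefore assume that all $d_i^k$ are positive and that the faces $\Delta_i=\Delta(q^k,T_i)$ do not depend on $k$. By (2.2), $\Delta=\Delta_1+\dots+\Delta_m$ belongs to $\mathcal N_\infty(T)$. Put $P_i=(T_i)_{\Delta_i}$.

Let $\beta^i\in A$ be a vertex of $\Delta_i$, and let $\alpha\in\operatorname{supp}(T_i)$. The number

$$\langle\alpha,q^k\rangle-d_i^k=\langle\alpha-\beta^i,q^k\rangle$$

is zero if $\alpha\in\Delta_i$. Otherwise it is negative for all $k$, and so tends to $-\infty$ by Lemma 3.3(ii). Consequently, whenever $y^k\to y$ in $\mathbf R^n$,

$$e^{-d_i^k}\,T_i(y^ke^{q^k})=\sum_{\alpha}(T_i)_\alpha\,(y^k)^\alpha\,e^{\langle\alpha,q^k\rangle-d_i^k}\ \longrightarrow\ P_i(y).\tag{3.2}$$

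We use (3.2) twice. For $y^k=a^k$, its left side is at most $e^{-d_i^k}(c_i+1)$, which tends to $0$ by (3.1). Thus $P_i(a)\le0$ for all $i$, and Lemma 3.4 gives $b$ with $P_i(b)<0$ for all $i$. For the constant sequence $y^k=b$, relations (3.1) and (3.2) give $T_i(be^{q^k})\to-\infty$ for all $i$. Take $z^k=be^{q^k}$. □

**Theorem 3.6** ([12, Theorem 3.10])**.** *Let $G=(f_1,\dots,f_s,g_1,\dots,g_p)$ be convenient and non-degenerate at infinity. Then $SOL^s(K,f)\neq\emptyset$ if and only if $f$ is weakly section-bounded from below on $K$.*

*Proof.* "$\Rightarrow$": See Remark 2.3.

"$\Leftarrow$": Fix any $x'\in K$. The set

$$K_{x'}=\{x\in\mathbf R^n:G(x)\le(f(x'),0)\}$$

is closed and nonempty. If it were unbounded, Proposition 3.5 would give a sequence $\{z^k\}$ along which all $f_i$ and all $g_l$ tend to $-\infty$. Then $z^k\in K$ for large $k$ and $\max_i f_i(z^k)\to-\infty$, contrary to Proposition 2.2. Hence $K_{x'}$ is compact.

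Let $x^*$ minimize $f_1+\dots+f_s$ on $K_{x'}$. If $x\in K$ and $f(x)\le f(x^*)$, then $x\in K_{x'}$. So $\sum_i f_i(x)\ge\sum_i f_i(x^*)$, and therefore $f(x)=f(x^*)$. Thus $x^*\in SOL^s(K,f)$. □

**Remark 3.7.** When the hypotheses and the equivalent conditions of Theorem 3.6 hold, the proof shows more: for every $x'\in K$, the set $K_{x'}$ is compact and contains a Pareto efficient solution. For $s=1$, this recovers [3, Theorem 1.1] and the coercivity statement quoted in [12, Lemma 3.7].

**Remark 3.8.**

(i) The closest earlier result to Proposition 3.5 is [7, Theorem 4.1(ii)]. Applied to $\max_i T_i$ on $\mathbf R^n$, it yields the statement of the proposition. That theorem also allows semi-algebraic constraint sets and a weaker non-degeneracy condition, which we do not consider here.

(ii) Lemma 3.3 is a sequential form of the idea behind the compactness of the toric variety of a complete fan [5, Section 2.4]. Ordering monomials along a subsequence also appears in the "tiers" of Anderson [1]. Here the lemma replaces the curve selection lemma.

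(iii) Lemma 3.4 is the familiar perturbation of Mangasarian and Fromovitz [14]. A condition of this type on face polynomials was introduced in [16].

(iv) Reading the sign of a polynomial at infinity from its face polynomials is a standard device; see, e.g., [15, 17]. Minimizing the sum of the objectives over a section is also standard, and is how the proof in [12] ends.

We close by following the proof of Proposition 3.5 in a small case.

**Example 3.9.** Let $T=(x_2-x_1^2,\ x_1-x_2)$, which is convenient. The edges of $\mathcal N(T_1)$ and $\mathcal N(T_2)$ that miss the origin are not parallel. So for each $\Delta\in\mathcal N_\infty(T)$, one of $P_1,P_2$ is a monomial, and its row of $H_\Delta(x)$ has a nonzero entry in the diagonal block. The other row is nonzero, so $T$ is non-degenerate at infinity.

The points $x^k=(k,k^2)$, $k\ge2$, satisfy $T(x^k)\le0$, but $T_1(x^k)=0$ for all $k$. Here $a=(1,1)$, $q^k=(\ln k,2\ln k)$, $P_1=x_2-x_1^2$ and $P_2=-x_2$. Both $P_1$ and $P_2$ are negative at $b=(2,1)$, and both components of $T(be^{q^k})=(-3k^2,\ 2k-k^2)$ tend to $-\infty$.
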